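# Polynomial-Time Reconstruction from Random Measurements by Stochastic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is simulated annealing (SA) with an energy that changes with the temperature. In reconstruction experiments it does much better than SA and deterministic continuation, but its convergence theory only gives it the asymptotic rate of SA. We prove a finite-time guarantee for the simplest SC algorithm, a single-site Metropolis chain that anneals the likelihood while a Gibbs prior is held fixed. For quantized signals on $K$ sites and Gaussian or similarly concentrated measurements, the chain recovers the signal to within a constant multiple of a known noise bound, from any initial state. Outside a set of signals of small prior mass, the number of measurements is optimal among all noise-stable decoders, up to a constant factor and an additive term. This term is $O(\ln K)$ for Markov chain priors whose probabilities are at least inverse-polynomial, and $o(K)$ for bounded finite-range Markov random fields on lattices of any dimension. In both cases the running time is polynomial, with no mixing assumption. For weak noise and a small regularization weight, SC finds the exact global minimum of the Potts reconstruction energy. Within the same class of problems, we give an operator for which SA needs exponential time under every schedule, and one-dimensional signals that path-following continuation cannot reach. The constants are large, and tomographic operators are not covered.

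**Key words.** stochastic continuation, simulated annealing, Markov random fields, compressed sensing, Potts model, inverse problems

**AMS subject classifications.** 60J10, 65C05, 68Q25, 90C27, 94A08, 94A12

## 1. Introduction.

### 1.1. Background.

Consider the recovery of a signal $x^\star\in E=\Lambda^K$, where $\Lambda=\{0,\dots,L-1\}$, from data
$$d=\mathcal Hx^\star+e,$$
where $\mathcal H$ is a matrix with $K$ columns and $e$ is noise. The Bayesian approach of Geman and Geman [7] leads to energies of the form
$$U(x)=\|\mathcal Hx-d\|^2+\lambda\Phi(x),\tag{1.1}$$
where $\|\cdot\|$ is the Euclidean norm and $\Phi$ comes from a Markov random field (MRF). The classical general-purpose minimization methods are simulated annealing (SA) [5, 7] and deterministic continuation [3, 13].

Robini, Lachal, and Magnin [18] and Robini and Magnin [19] merged the two into stochastic continuation (SC), a Metropolis chain whose energy $U_\beta$ tends to $U$ as the inverse temperature $\beta$ grows. In the experiments of [19], SC reconstructs a piecewise-constant object from strongly undersampled data, whereas both parent methods fail. The theory in [19] does not account for this difference. It shows that the convergence exponent of SC can approach that of SA when the problem is fixed and the horizon tends to infinity. It gives no bound on the horizon in terms of $K$, and it does not say how much data the chain needs.

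The known guarantees for undersampled problems are of three kinds.

- *Statistical guarantees.* Jalal et al. [10] show that exact posterior sampling needs a nearly optimal number of Gaussian measurements for every prior, but they give no efficient sampler. The annealing decoder of Zhu, Baron, and Duarte [26] is proved to converge only in the limit of infinitely many sweeps.
- *Guarantees for other algorithms.* These include total variation minimization [4, 8], projected gradient descent for Markov priors [11], and iterated graph cuts [23]. The last method recovers a signal with $s$ discontinuities on a bounded-degree graph from $O(s\ln(1+K/s))$ Gaussian measurements.
- *Guarantees for local stochastic dynamics.* These concern sparsity priors [14, 20, 25] or locally log-concave priors with a known score [24].

We know of no published polynomial-time guarantee for a single-site chain with a strongly interacting MRF prior and undersampled data. The usual route through mixing times is unavailable, because the prior alone may mix exponentially slowly and the data term couples all pairs of sites.

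### 1.2. Contributions of this paper.

**1.2.1. Stochastic continuation.** Let $\pi\propto\mathrm e^{-\Psi}$ be a Gibbs prior on $E$. We study the continuation sequence
$$U_\beta=U+\Psi/\beta\tag{1.2}$$
with uniform single-site proposals and piecewise-constant exponential cooling. For $\lambda=0$, this is the familiar tempering path from the prior to the posterior [16].

We attach to $\pi$ a *local dimension* $\dim(x^\star)$, a *width* $w\ge\ln(KL)$, and a *defect* $\Omega$. Suppose that $\mathcal H$ is Gaussian with at least a constant times $\dim(x^\star)+\Omega+w$ rows, and that changing one site changes $\lambda\Phi$ by at most a small constant. Theorem 2.2 states that after at most $\mathrm e^{52w}$ steps the chain is, with high probability, within a constant multiple of the noise bound from $x^\star$.

Theorem 2.3 is a converse. If any decoder, efficient or not, recovers a set of signals from $m$ normalized linear measurements with bounded noise amplification, then all but a small prior mass of these signals have local dimension $O(m+w)$. Thus SC competes with every stable decoder.

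**1.2.2. MRF reconstruction.** Bounded finite-range fields on lattices have $w=O(\ln K)$ and $\Omega=o(K)$, in every dimension and at every fixed interaction strength. For these priors, SC runs in polynomial time and matches any stable decoder with $O(m)+o(K)$ measurements (Corollary 3.1). For the Potts energy of [19], with weak noise and small $\lambda$, it finds the exact global minimum from $O(s\ln(KL))$ measurements when the signal has $s\ge1$ discontinuities (Corollary 3.2).

Neither parent method has this last guarantee. For a specially constructed operator satisfying our hypotheses, SA needs exponential time under every schedule (Theorem 4.1). For Gaussian operators, following critical points of the usual relaxed energies fails on one-dimensional signals with a short bump, with up to order $\sqrt K$ measurements (Theorem 4.2).

### 1.3. Outline.

Section 2 contains the general results, and section 3 applies them to lattice fields and piecewise-constant signals. Section 4 treats the two competing methods, and section 5 concludes. The longer proofs are in the appendices.

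## 2. Finite-time analysis of stochastic continuation.

Throughout, $K,L\ge2$. We write $x\sim y$ if $x$ and $y$ differ at exactly one site, and $\operatorname{osc}f=\max f-\min f$. For $S\subset[\![1,K]\!]=\{1,\dots,K\}$, the configuration $x[S\leftarrow y]$ equals $y$ on $S$ and $x$ elsewhere. An *interval* is a set of consecutive sites.

The communication mechanism draws a site and a label uniformly at random. The *Metropolis chain* of a weight $p:E\to(0,\infty)$ therefore has transitions
$$Q(x,y)=\frac1{KL}\min\Big\{1,\frac{p(y)}{p(x)}\Big\}\qquad(x\sim y),\tag{2.1}$$
and otherwise stays in place. It is reversible with respect to $p$, and $Q(x,x)\ge1/L$.

### 2.1. Foundations: Metropolis chains out of equilibrium.

Our main tool compares the law of a chain, which may be far from equilibrium, with a simpler measure $\mu$. Given $w\ge\ln(KL)$, we say that a positive probability measure $\mu$ on $E$ has the *exchange property* if
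$$\mu(x)\mu(y)\le \mathrm e^{4w}\,\mu(x[I\leftarrow y])\,\mu(y[I\leftarrow x])\tag{2.2}$$
for all $x,y\in E$ and all intervals $I$.

**Theorem 2.1.** *Let $\mu$ satisfy (2.2), let $F:E\to\mathbb R$, and assume that $p=\mu\mathrm e^{-F}$ satisfies $\operatorname{osc}\ln p\le\mathrm e^{10w}$. Run the Metropolis chain of $p$ from any initial law. At some time less than $\lceil\mathrm e^{50w}\rceil$, its law $\nu$ has the following property. If $(x,y)$ is drawn from $\nu\otimes\mu$, then with probability at least $1-\mathrm e^{-7w}$,*
$$\nu(x)\le\mathrm e^{60nw}\mu(x)$$
*for every integer $n\ge1$ such that*
$$\sum_{I\in\mathcal I}\big(F(x[I\leftarrow y])-F(x)\big)\le nw\tag{2.3}$$
*for all families $\mathcal I$ of at most $2n$ disjoint intervals.*

*Proof.* See Appendix A. ∎

The perturbation $F$ may be large and may couple all sites. Only its increments along a typical pair $(x,y)$ matter, and the time does not depend on $n$.

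The proof uses two known ideas. One is that every reversible chain quickly becomes *locally stationary*, as developed by Liu et al. [15]. The other is the canonical path method of Jerrum and Sinclair [12], in the cut-width form of Berger et al. [2]. What we add is a pointwise chain rule over a partition that depends on $(x,y)$. It turns local stationarity into a global density bound.

### 2.2. Width and local dimension of the prior.

Let $\Psi=\sum_A\psi_A$, where $\psi_A$ depends only on the sites in the clique $A$. Fix a numbering of the sites and a splitting of the cliques into two classes $\mathcal C'$ and $\mathcal C''$. A *width* of $\Psi$ is any number $w\ge\ln(KL)$ such that, for every site $k$,
$$\sum_{A\in\mathcal C':\ \min A\le k\le\max A}\operatorname{osc}\psi_A+\sum_{A\in\mathcal C'':\ k\in A}\operatorname{osc}\psi_A\le w.\tag{2.4}$$
The corresponding *defect* is
$$\Omega=\sum_{A\in\mathcal C''}|A|\operatorname{osc}\psi_A.$$
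For example, a Markov chain whose initial and transition probabilities are at least $K^{-O(1)}$ has $w=O(\ln K)$ and $\Omega=0$.

For $\pi\propto\mathrm e^{-\Psi}$, we define the *local dimension* at $x\in E$ by
$$\dim(x)=\sup_{\beta>0}\ln\frac{Z_x(\beta/2)}{Z_x(\beta)},\qquad Z_x(\beta)=\sum_{y\in E}\pi(y)\,\mathrm e^{-\beta\|y-x\|^2}.\tag{2.5}$$
It measures how fast the prior mass around $x$ can grow from one scale to the next. Related quantities appear in posterior contraction theory [9] and in estimation under Gaussian noise [22].

Since $\pi(x)\le Z_x\le1$, we have
$$\dim(x)\le\ln(1/\pi(x)).\tag{2.6}$$
By (2.4), changing one site changes $\Psi$ by at most $w$. Hence $\dim(x)\le2Kw$. Also $\Omega\le Kw$, so $\dim(x)+\Omega+w\le4Kw$ in all cases.

### 2.3. Stochastic continuation.

Set $\varepsilon=10^{-5}$. We say that $\mathcal H$ *preserves* $v\in\mathbb R^K$ if
$$\big|\,\|\mathcal Hv\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2.$$
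For $R\ge1$, a random matrix is *$R$-concentrated* if it preserves each fixed vector with probability at least $1-\exp(-2\cdot10^8R)$. There is an absolute constant $C_0$ such that this holds for matrices with $m\ge C_0R$ rows and independent $\mathcal N(0,1/m)$ or uniform $\pm m^{-1/2}$ entries [1]. "Gaussian" always refers to the former ensemble.

The algorithm has parameters $w$, $R$, and a noise bound $\delta$. Let $J$ be the least positive integer with $2^{J-1}\ge KL^2/\delta^2$, and put
$$\beta_0=0,\qquad\beta_j=2^{j-J}R/\delta^2\quad(1\le j\le J).\tag{2.7}$$
For $j=0,\dots,J$ in turn, the algorithm performs $\lceil\mathrm e^{50w}\rceil$ steps of the Metropolis chain of $\exp(-\Psi-\beta_jU)$. For $\beta_j>0$, this weight is $\exp(-\beta_jU_{\beta_j})$ with $U_\beta$ as in (1.2). We denote the final state by $X_N$.

**Theorem 2.2.** *Let $\Psi$ have width $w$ and defect $\Omega$, let $x^\star\in E$, and let $\delta\ge\mathrm e^{-w}$. Assume that*

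(i) *$\dim(x^\star)+\Omega+w\le R\le4Kw$,*

(ii) *$\mathcal H$ is $R$-concentrated,*

(iii) *$\lambda\ge0$ and $\lambda|\Phi(x)-\Phi(y)|\le\varepsilon$ whenever $x\sim y$.*

*Then $N\le\mathrm e^{52w}$. Moreover, with probability at least $1-\mathrm e^{-R}$ over $\mathcal H$, for every noise vector with $\|e\|\le\delta$,*
$$\max_{x\in E}\ \mathrm P\big(\|X_N-x^\star\|>10^4\delta\ \big|\ X_0=x\big)\le\mathrm e^{-3w}.$$

*Proof.* See Appendix B. ∎

The idea is to compare the chain with the posterior that would arise if $x^\star$ were observed directly. Doubling $\beta$ multiplies the logarithm of the density bound by a constant. Theorem 2.1 then brings the bound back down, so the losses of successive stages do not accumulate.

We now turn to the converse. Let $A\ge1$. We call $\mathcal X\subset E$ *$(m,A)$-recoverable* if there are a random $m\times K$ matrix $\mathcal G$ with $\mathrm E\|\mathcal Gv\|^2\le\|v\|^2$ for all $v$, and a decoder $\widehat x$, such that for all $x\in\mathcal X$ and $\delta>0$,
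$$\mathrm P\big(\|\widehat x(\mathcal G,\mathcal Gx+e,\delta)-x\|\le A\delta\ \text{ for all }\|e\|\le\delta\big)\ge3/4.$$
The matrix and the decoder may be tailored to $\mathcal X$, and there is no limit on computation.

**Theorem 2.3.** *If $\Psi$ has width $w$ and $\mathcal X$ is $(m,A)$-recoverable, then*
$$\pi\big\{x\in\mathcal X:\ \dim(x)>20\,(m\ln(5A)+w)\big\}\le\mathrm e^{-w}.$$

*Proof.* See Appendix C. ∎

*Remark 1.* Together, the two theorems show that SC recovers every signal in $\mathcal X$, outside a set of prior mass $\mathrm e^{-w}$, from $O(m\ln(5A)+w+\Omega)$ Gaussian measurements.

*Remark 2.* The labels are integers, so recovery is exact when $\delta<10^{-4}$. Theorem 2.2 does not assume that $x^\star$ is drawn from $\pi$. It does not assert that $X_N$ is a sample from the posterior.

*Remark 3.* The numbering of the sites and the splitting of the cliques serve only in the analysis. For a given $\Psi$, the algorithm depends on them only through $w$ and $R$.

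## 3. Application to MRF reconstruction.

### 3.1. Lattice fields.

Let the sites form a cubic grid in $\mathbb Z^r$. Assume that the cliques have diameter at most $\varrho$ in the maximum norm and that $\sum_{A\ni k}\operatorname{osc}\psi_A\le B$ for every site $k$. The potentials need not be translation invariant, ferromagnetic, or weak.

**Corollary 3.1.** *There are an absolute constant $C$ and a constant $C'=C'(r,\varrho,B,L)$ with the following property. Let $K\ge3$, let $\delta\ge1/K$, and let $\mathcal X$ be $(m,A)$-recoverable. Take at least*
$$Cm\ln(5A)+C'K/(\ln K)^{1/r}$$
*Gaussian measurements with $\|e\|\le\delta$. Then, for all $x^\star\in\mathcal X$ outside a set of $\pi$-mass at most $1/K$, SC with prior $\pi$ and $\lambda=0$ achieves $\|X_N-x^\star\|\le10^4\delta$ in $N\le K^{C'}$ steps, with probability at least $1-1/K$.*

*Proof.* Tile the grid by cubes of side $\ell=\lfloor(\ln K)^{1/r}\rfloor$, truncated at the boundary, and number the sites cube by cube. Let $\mathcal C'$ consist of the cliques contained in one cube. Then $w=B(1+\ln K)+\ln(KL)$ is a width. At most $2r\varrho K/\ell$ sites belong to a clique of $\mathcal C''$, so $\Omega\le2r\varrho BK/\ell$. Apply Theorems 2.2 and 2.3 with
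$$R=\min\{4Kw,\ 20m\ln(5A)+21w+\Omega\}.\qquad∎$$

The corollary includes low-temperature Ising and Potts priors, for which the chain is far from mixed even at the end of its first stage.

### 3.2. Piecewise-constant signals.

Let the sites be the vertices of a connected graph of maximum degree $\Delta$, and let
$$\Phi(x)=\#\{\text{edges }\{k,l\}:\ x_k\ne x_l\}.\tag{3.1}$$
Up to scaling, (1.1) is then of the form minimized in the experiments of [19].

Number the sites in depth-first order. Call $k<K$ a *jump* of $x$ if $x_k\ne x_{k+1}$, and let $\sigma(x)$ be the number of jumps. A depth-first tour uses each edge of its spanning tree twice, so $\sigma\le2\Phi$, as observed in [17]. We take
$$\Psi=\gamma\sigma,\qquad0\le\gamma\le\ln(KL).\tag{3.2}$$
This prior has width $w=2\ln(KL)$ and defect zero. It does not depend on $\mathcal H$ or $d$.

**Corollary 3.2.** *Let $K\ge200$, $\Phi(x^\star)\le s$, $0<\lambda\le\varepsilon/\Delta$, and $\|e\|^2\le\min\{\lambda(s+1),\varepsilon^2\}$. Assume that $\mathcal H$ is $(2s+4)\ln(KL)$-concentrated. Then, with probability at least $1-1/K$ over $\mathcal H$,*

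(i) *$x^\star$ is the unique global minimum of $U$;*

(ii) *SC with $\gamma=\ln(KL)$ and $\delta=\varepsilon$ ends at $x^\star$ after at most $(KL)^{104}$ steps, from any initial state, with probability at least $1-K^{-6}$.*

*Proof.* The normalizing constant of $\pi$ is $L(1+(L-1)\mathrm e^{-\gamma})^{K-1}\le\mathrm eL$. By (2.6),
$$\dim(x^\star)+w\le(2s+4)\ln(KL).$$
Theorem 2.2 with $R=\min\{4Kw,(2s+4)\ln(KL)\}$ gives (ii).

If $U(x)\le U(x^\star)$, then $\Phi(x)\le s+\|e\|^2/\lambda\le2s+1$, so $\sigma(x)\le4s+2$. At most $(KL)^{4s+3}$ configurations have so few jumps. By a union bound, $\mathcal H$ preserves $h=x-x^\star$ for all of them, except with probability less than $K^{-2}$. For $h\ne0$ we have $\|h\|\ge1$, and hence
$$U(x)-U(x^\star)\ge(1-2\varepsilon)\|h\|^2-3\varepsilon\|h\|>0.$$
This proves (i). ∎

The bound (2.6) can be far from sharp. Let $k_1<\dots<k_s$ be the jumps of $x^\star$, put $k_0=0$ and $k_{s+1}=K$, and define
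$$g_j=\min\{k_j-k_{j-1},\,k_{j+1}-k_j\},\qquad\ell=K/(s+1).$$

**Proposition 3.3.** *For the prior (3.2) with $\gamma=\ln((L-1)\ell)$,*
$$\dim(x^\star)\le(s+1)(6+3\ln L)+\sum_{j=1}^s\ln(1+\ell/g_j).$$

*Proof.* See Appendix D. ∎

Suppose that $L$ is fixed, $s$ is known, and every $g_j$ is at least a fixed fraction of $\ell$. Then SC recovers $x^\star$ in polynomial time from $O(s+\ln K)$ Gaussian measurements, without the logarithmic factors in [8, 23].

## 4. The competing algorithms.

### 4.1. Simulated annealing.

By SA we mean the chain whose $n$th step is (2.1) with $p=\exp(-\beta_nU)$. It differs from our algorithm only by the term $\Psi/\beta$ in (1.2). By [19, Theorem 2.2], the two have the same rate function and hence the same difficulty in the sense of annealing theory. Their running times can nevertheless differ exponentially.

**Theorem 4.1.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $L=2$, and $x^\star\in E$, and let $\Phi$ be given by (3.1). There is a $cK$-concentrated random orthogonal projection $\mathcal H$ of rank $K-1$, whose law depends on $x^\star$, for which the following holds with probability at least $1-\mathrm e^{-cK}$. If $e=0$ and $0\le\lambda\le1/(2\Delta)$, then for every sequence $\beta_n\ge0$ and all but a fraction $\mathrm e^{-cK}$ of the initial states, SA satisfies*
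$$\mathrm P\Big(\min_{n\le\mathrm e^{cK}}\|X_n-x^\star\|^2\le cK\Big)\le\mathrm e^{-cK}.$$

*Proof.* See Appendix E. ∎

Corollary 3.2 applies to these instances when $0<\lambda\le\varepsilon/\Delta$ and $(2\Phi(x^\star)+4)\ln(2K)\le cK$. SC then minimizes the same energy, with the same moves, in polynomial time. As in the work of Sasaki and Hajek [21], the lower bound comes from a drift estimate that is uniform in the temperature.

### 4.2. Deterministic continuation.

Let the graph be a path. As in [19], deterministic continuation works on $\mathbb R^K$, with relaxed energies
$$V_t(x)=\|\mathcal Hx-d\|^2+\sum_{k<K}\phi_t(x_{k+1}-x_k),\qquad t\in[0,1].$$
We assume that $\phi_t$ is even and $C^1$, and that $\phi_t'$ is positive on $(0,\infty)$, nondecreasing on $[0,\tau_t]$, and nonincreasing beyond $\tau_t$. Here $t\mapsto\tau_t\in(0,\infty]$ is continuous. This covers the relaxations in [13, 19] with arbitrary positive weights. It also covers smooth convex potentials, for which $\tau_t=\infty$.

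A *continuation path* is a continuous map $t\mapsto x(t)$ such that $x(t)$ is a critical point of $V_t$ and all differences of $x(0)$ lie in the convex region $[-\tau_0,\tau_0]$. No monotonicity in $t$ is required, so a path may turn around at folds.

**Theorem 4.2.** *Suppose that $x^\star$ has $s$ jumps, two of which have opposite signs and are at distance $g$. Let $\mathcal H$ be Gaussian with $m$ rows, where*
$$s\le m\le\sqrt{K/(1200g)}.$$
*With probability at least $1-2\mathrm e^{-m/2}$, for all $d$ and all families $(\phi_t)$ as above, every continuation path satisfies $\|x(1)-x^\star\|_\infty\ge1/4$.*

*Proof.* See Appendix F. ∎

For fixed $s$, $g$, and $L$, path following therefore fails with up to order $\sqrt K$ measurements, whereas $O(\ln K)$ suffice for SC. This extends to nonconvex path following the square-root barrier found for total variation by Cai and Xu [4]. The theorem does not cover implementations whose inner solver jumps between branches of critical points.

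## 5. Conclusion.

For Markov chain and lattice priors with the stated bounds on their interactions, a single-site Metropolis chain with an annealed likelihood is a polynomial-time decoder. It needs no more random measurements than the best stable decoder, up to a constant factor and an additive term. The perturbation $\Psi/\beta$ responsible for this guarantee is invisible in the classical convergence exponent, yet it can reduce the running time from exponential to polynomial.

The results do not explain the experiments of [19] themselves. Those use line-integral projections, which do not satisfy our concentration hypothesis, and a Lorentzian relaxation in place of (1.2). Our constants are also far too large to guide practice. Whether SA fails for Gaussian operators as it does in Theorem 4.1 remains open.

## Appendix A. Proof of Theorem 2.1.

We repeatedly use $\mathrm e^w\ge KL\ge4$. Write $\partial_I=F(x[I\leftarrow y])-F(x)$.

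*Step 1: local stationarity.* The relative entropy of the law of the chain with respect to $p/p(E)$ is nonnegative. Initially it is at most $K\ln L+\mathrm e^{10w}\le2\mathrm e^{10w}$. Hence one of the first $\lceil\mathrm e^{50w}\rceil$ steps, say from $\nu$ to $\nu Q$, decreases it by an amount $D\le2\mathrm e^{-40w}$.

Put $f=\nu/p$ and $\tilde f=\nu Q/p$. Both $p(x)Q(x,z)f(x)$ and $p(x)Q(x,z)\tilde f(z)$ are probability measures on $E^2$. The relative entropy of the first with respect to the second is $D$. Pinsker's inequality gives
$$\sum_{x,z}p(x)Q(x,z)\,|f(x)-\tilde f(z)|\le2\mathrm e^{-20w}.$$
The diagonal terms show that $\sum_zp(z)|f(z)-\tilde f(z)|\le2L\mathrm e^{-20w}$. By the triangle inequality and (2.1),
$$\sum_{x\sim z}\min\{p(x),p(z)\}\,|f(x)-f(z)|\le2KL(L+1)\mathrm e^{-20w}\le\mathrm e^{-17w},\tag{A.1}$$
where the sum is over ordered pairs.

*Step 2: replacing an interval.* Call $I=[\![i,j]\!]$ *low* for $(x,y)$ if $\partial_{[\![i,k]\!]}\le w$ for all $k\in I$. Fix $I$. For $i-1\le k\le j$, let
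$$z^k=x[[\![i,k]\!]\leftarrow y],\qquad\bar z^k=y[[\![i,k]\!]\leftarrow x].$$
If $I$ is low, (2.2) gives $p(x)\mu(y)\le\mathrm e^{5w}p(z^k)\mu(\bar z^k)$ for each such $k$. Consequently, for $k\in I$,
$$p(x)\mu(y)\le\mathrm e^{5w}\min\{p(z^{k-1}),p(z^k)\}\big(\mu(\bar z^{k-1})+\mu(\bar z^k)\big).$$
Given a pair of distinct configurations $(z^{k-1},z^k)$, the index $k$ is determined, and either one of $\bar z^{k-1},\bar z^k$ determines $(x,y)$. Also, $f(x)>2f(z^j)$ implies $f(x)\le2(f(x)-f(z^j))$. Using (A.1), we obtain
$$\begin{aligned}\mathrm P\big(I\text{ low},\ f(x)>2f(x[I\leftarrow y])\big)&\le2\sum_{(x,y):\,I\text{ low}}p(x)\mu(y)\sum_{k\in I}|f(z^{k-1})-f(z^k)|\\&\le4\mathrm e^{-12w}.\end{aligned}\tag{A.2}$$
For a singleton $I$, (A.1) gives directly
$$\mathrm P\big(p(x[I\leftarrow y])\ge p(x),\ f(x)>2f(x[I\leftarrow y])\big)\le2\mathrm e^{-17w}.\tag{A.3}$$

*Step 3: likelihood ratios.* Let $x_{<I}$ be the restriction of $x$ to the sites preceding $I$. We use the same letter for a measure and for its marginal and conditional laws. Under $\nu\otimes\mu$,
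$$\mathrm E\,\frac{\nu(x_I\mid x_{<I})}{\nu(x_I\mid x_{I^c})}\le1,\qquad\mathrm E\,\frac{\nu(y_I\mid x_{I^c})}{\mu(y_I)}\le1,\qquad\mathrm E\,\frac1{\mu(y_k)}=L.$$
There are at most $\mathrm e^{2w}$ intervals. By Markov's inequality and a union bound, the following holds with probability at least $1-\mathrm e^{-7w}$. None of the events in (A.2) and (A.3) occurs, and for all $I$ and $k$,
$$\nu(x_I\mid x_{<I})\le\mathrm e^{10w}\nu(x_I\mid x_{I^c}),\qquad\nu(y_I\mid x_{I^c})\le\mathrm e^{10w}\mu(y_I),\qquad\mu(y_k)\ge\mathrm e^{-10w}.\tag{A.4}$$
Fix such a pair $(x,y)$.

Let $I$ be low or a singleton, and put $x'=x[I\leftarrow y]$. We claim that
$$\nu(x_I\mid x_{I^c})\le2\mathrm e^{10w}\mu(y_I)\,\frac{p(x)}{p(x')}.\tag{A.5}$$
If $f(x)\le2f(x')$, then $\nu(x)\le2\nu(x')p(x)/p(x')$, and the second inequality in (A.4) gives the claim. Otherwise $I$ is a singleton with $p(x')<p(x)$. The right-hand side of (A.5) then exceeds $1$ by the third inequality in (A.4).

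Summing (2.2) over the values of its second configuration on $I$ shows that $\mu(a\mid\xi)\le\mathrm e^{4w}\mu(a\mid\xi')$ for all $a\in\Lambda^I$ and $\xi,\xi'\in\Lambda^{I^c}$. Averaging over $\xi$ or $\xi'$, we get
$$\mu(y_I)\frac{p(x)}{p(x')}=\frac{\mu(y_I)}{\mu(y_I\mid x_{I^c})}\,\mu(x_I\mid x_{I^c})\,\mathrm e^{\partial_I}\le\mathrm e^{8w+\partial_I}\mu(x_I\mid x_{<I}).$$
Together with (A.4) and (A.5), this yields
$$\nu(x_I\mid x_{<I})\le\mathrm e^{29w+\partial_I}\mu(x_I\mid x_{<I}).\tag{A.6}$$

*Step 4: the partition.* Assume (2.3). Starting from $[\![1,K]\!]$, repeatedly remove the shortest initial segment $I$ with $\partial_I>w$, as long as one exists. The pair $(x,y)$ stays fixed during this procedure. By (2.3), fewer than $n$ segments are removed.

Each removed segment consists of a possibly empty low interval followed by a singleton. The remainder is low or empty. We have thus partitioned $[\![1,K]\!]$ into at most $2n$ intervals that satisfy (A.6). Multiplying these inequalities and using (2.3) again gives $\nu(x)\le\mathrm e^{59nw}\mu(x)$. ∎

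## Appendix B. Proof of Theorem 2.2.

Since $KL^2/\delta^2\le\mathrm e^{4w}$, we have $J+1\le3+6w\le\frac34\mathrm e^{2w}$. Hence $N\le\mathrm e^{52w}$. Put
$$b=R/\varepsilon,\qquad n=\lceil3b/w\rceil,$$
so that $3b\le nw\le3.01b$. Below, $\beta$ is one of the values (2.7). In particular, $\beta\|e\|^2\le R$.

*Step 1: the comparison measures.* Normalize each $\psi_A$ to have minimum zero, and write $\Psi=\Psi'+\Psi''$ according to the two classes of cliques. Then $0\le\Psi''\le\Omega$. Define
$$u_\beta(x)=\beta\|x-x^\star\|^2,\qquad\mu_\beta=\mathrm e^{-\Psi'-u_\beta}/Z'(\beta),$$
where $Z'(\beta)$ is the normalizing constant. By (2.5) and assumption (i), $Z'(\beta/2)/Z'(\beta)\le\mathrm e^{\dim(x^\star)+\Omega}\le\mathrm e^R$. Hence
$$\mu_\beta\le\mathrm e^{R-u_\beta/2}\mu_{\beta/2}.\tag{B.1}$$

The measure $\mu_\beta$ satisfies (2.2). Indeed, only the cliques of $\mathcal C'$ that meet both $I$ and $I^c$ contribute differently to the two sides. Each of them spans an endpoint of $I$, so their oscillations sum to at most $2w$, and each is counted for two configurations.

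Let
$$\bar U=U-\lambda\Phi(x^\star),\qquad F_\beta=\Psi''+\beta\bar U-u_\beta,\qquad p_\beta=\mu_\beta\mathrm e^{-F_\beta}=\frac{\mathrm e^{-\Psi-\beta\bar U}}{Z'(\beta)}.$$
At inverse temperature $\beta$, the algorithm runs the Metropolis chain of $p_\beta$.

*Step 2: the event on $\mathcal H$.* Call a pair $(x,y)$ *regular* if $\mathcal H$ preserves the following vectors:

- $x'-x^\star$, for $x'=x$ and for all $x'\sim x$;
- $x[S\leftarrow y]-x^\star$ and $x[S\leftarrow y]-x$, for every union $S$ of at most $2n$ intervals.

There are at most $KL+2(K+1)^{4n}\le\mathrm e^{13b}$ such vectors. By assumption (ii), each fails to be preserved with probability at most $\mathrm e^{-2000b}$. Markov's inequality and a union bound show that, with probability at least $1-\mathrm e^{-R}$, the matrix $\mathcal H$ preserves the standard basis vectors and
$$(\mu_{\beta/2}\otimes\mu_\beta)\{(x,y)\text{ not regular}\}\le\mathrm e^{-1100b}\tag{B.2}$$
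at all $J+1$ stages. This event does not depend on $e$. We fix such an $\mathcal H$.

We have $\|\mathcal H\|_{\rm op}^2\le2K$ and $\beta\le4Kw\mathrm e^{2w}\le\mathrm e^{4w}$. Therefore
$$\operatorname{osc}\ln p_\beta\le Kw+4\beta K^2L^2+2R+\beta K\le\mathrm e^{10w},$$
and Theorem 2.1 applies at every stage.

*Step 3: estimates on $F_\beta$.* Let $G$ be the set of $x$ such that $\mathcal H$ preserves $x-x^\star$. Let $\partial G$ be the set of points of $G$ with a neighbor outside $G$. Put $\Gamma(v)=\|\mathcal Hv\|^2-\|v\|^2$. With $h=x-x^\star$,
$$F_\beta(x)=\Psi''(x)+\beta\big(\Gamma(h)-2\langle e,\mathcal Hh\rangle+\|e\|^2+\lambda\Phi(x)-\lambda\Phi(x^\star)\big).$$
Assumption (iii) and the integrality of the labels give $\lambda|\Phi(x)-\Phi(y)|\le\varepsilon\|x-y\|^2$ for all $x,y$. Moreover, if $\mathcal H$ preserves $v$, then
$$2\beta|\langle e,\mathcal Hv\rangle|\le\varepsilon\beta\|\mathcal Hv\|^2+\beta\|e\|^2/\varepsilon\le2\varepsilon\beta\|v\|^2+b.$$
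With (B.1), it follows that
$$|F_\beta|\le4\varepsilon u_\beta+2b\quad\text{and}\quad p_\beta\le\mathrm e^{3b-u_\beta/4}\mu_{\beta/2}\qquad\text{on }G.\tag{B.3}$$
In particular, for every $a\ge0$,
$$\mathrm e^ap_\beta\big(G\cap\{u_\beta>4a+16b\}\big)\le\mathrm e^{-b}.\tag{B.4}$$
If $x\in\partial G\cup G^c$, then no pair $(x,y)$ is regular. Hence (B.2) and (B.3) give
$$p_\beta(\partial G)\le\mathrm e^{-1097b},\qquad\mu_0(G^c)\le\mathrm e^{-1100b}.\tag{B.5}$$

Now let $(x,y)$ be regular, and let $\mathcal I$ be a family of at most $2n$ disjoint intervals. Put
$$v_I=x[I\leftarrow y]-x,\qquad v=\sum_{I\in\mathcal I}v_I,\qquad T=u_\beta(x)+u_\beta(y).$$
Since $\Gamma$ is a quadratic form,
$$\sum_I\big(\Gamma(h+v_I)-\Gamma(h)\big)=\Gamma(h+v)-\Gamma(h)-\Gamma(v)+\sum_I\Gamma(v_I).$$
All vectors on the right are preserved. Both $\beta\|h\|^2$ and $\beta\|h+v\|^2$ are at most $T$, and $\beta\|v\|^2=\beta\sum_I\|v_I\|^2\le2T$.

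In the sum of the increments of $F_\beta$, the quadratic terms therefore contribute at most $6\varepsilon T$. The noise contributes at most $4\varepsilon T+b$, and $\Phi$ contributes at most $2\varepsilon T$. A clique $A$ meets at most $|A|$ of the intervals, so $\Psi''$ contributes at most $\Omega$. Thus
$$\sum_{I\in\mathcal I}\big(F_\beta(x[I\leftarrow y])-F_\beta(x)\big)\le12\varepsilon T+2b.\tag{B.6}$$

*Step 4: persistence of density bounds.* For a law $\nu$, define its *excess at level $a$* by
$$\mathcal E_\beta(\nu,a)=\sum_x\big(\nu(x)-\mathrm e^ap_\beta(x)\mathbb 1_G(x)\big)^+.$$
Thus $\nu$ is the sum of a measure dominated by $\mathrm e^ap_\beta\mathbb 1_G$ and a measure of mass $\mathcal E_\beta(\nu,a)$. Since $p_\beta$ is invariant, and the chain can leave $G$ only from $\partial G$,
$$\mathcal E_\beta(\nu Q,a)\le\mathcal E_\beta(\nu,a)+\mathrm e^ap_\beta(\partial G).$$
By (B.5), the excess at any level $a\le1000b$ increases by at most $\mathrm e^{-b}$ during a whole stage.

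*Step 5: lowering the level.* Let $\nu$ be the law supplied by Theorem 2.1 during a stage with $\beta>0$. We show that
$$\mathcal E_\beta(\nu,190b)\le\mathcal E_\beta(\nu,1000b)+3\mathrm e^{-b}+\mathrm e^{-7w}.\tag{B.7}$$
Draw $(x,y)$ from $\nu\otimes\mu_\beta$, and discard the excess part of $\nu$ at level $1000b$. Under what remains, each of the following events has mass at most $\mathrm e^{-b}$:

- $u_\beta(x)>4016b$, by (B.4);
- $u_\beta(y)>4b$, by (B.1);
- $(x,y)$ is not regular, by (B.2) and (B.3).

Outside these events $T\le4020b$, so the right-hand side of (B.6) is at most $3b\le nw$. Outside a further event of probability $\mathrm e^{-7w}$, Theorem 2.1 gives $\nu(x)\le\mathrm e^{181b}\mu_\beta(x)$. We also have $x\in G$, and $F_\beta(x)\le3b$ by (B.3). Hence $\nu(x)\le\mathrm e^{190b}p_\beta(x)\mathbb 1_G(x)$. The excess at level $190b$ is at most the $\nu$-mass of the points where this inequality fails, which proves (B.7).

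The stage $\beta=0$ needs no initial bound. There $F_0=\Psi''$, so (2.3) holds for all pairs. By Theorem 2.1 and (B.5), whatever the initial state, the law at some time in this stage satisfies
$$\mathcal E_0(\nu,190b)\le\mathrm e^{-7w}+\mathrm e^{181b}\mu_0(G^c)\le\mathrm e^{-7w}+\mathrm e^{-b}.\tag{B.8}$$

*Step 6: changing the temperature.* Since $Z'$ is decreasing, $p_\beta\le\mathrm e^{(\beta'-\beta)\bar U}p_{\beta'}$ whenever $\beta'>\beta$.

Suppose that $\beta'=2\beta$. On $G\cap\{u_\beta\le800b\}$, (B.3) gives $\beta\bar U\le u_\beta+F_\beta\le803b$. Using (B.4) with $a=190b$ for the rest of $G$, we obtain, for every law $\nu$,
$$\mathcal E_{\beta'}(\nu,1000b)\le\mathcal E_\beta(\nu,190b)+\mathrm e^{-b}.\tag{B.9}$$
The same inequality holds for $(\beta,\beta')=(0,\beta_1)$. Indeed, $u_{\beta_1}\le\beta_1KL^2\le R$, so $\beta_1\bar U\le3b$ on $G$.

*Step 7: conclusion.* Start from (B.8), and apply Step 4, (B.9), and (B.7) at each subsequent stage. Each stage adds at most $\mathrm e^{-7w}+6\mathrm e^{-b}\le\mathrm e^{-6w}$ to the excess. The law of $X_N$ therefore has excess at most $\mathrm e^{-4w}$ at level $190b$. By (B.4),
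$$\mathrm P\big(u_{\beta_J}(X_N)>800b\big)\le\mathrm e^{-4w}+\mathrm e^{-b}\le\mathrm e^{-3w}.$$
Finally, $800b/\beta_J=8\cdot10^7\delta^2\le(10^4\delta)^2$. ∎

## Appendix C. Proof of Theorem 2.3.

*Step 1: a packing bound.* Let $P\subset\mathcal X$ have pairwise distances greater than $\rho$ and lie within distance $T\rho$ of a point $y$, where $T\ge1$. Put $\delta=\rho/(2A)$. For each $x\in P$, with probability at least $1/2$, the decoder succeeds at $x$ for this $\delta$ and $\|\mathcal G(x-y)\|\le2T\rho$. Hence some realization of $\mathcal G$ has both properties for at least half of $P$.

The corresponding balls of radius $\delta$ centered at the points $\mathcal Gx$ are disjoint. A common point would be decoded to within $\rho/2$ of two elements of $P$. Comparing volumes in $\mathbb R^m$ gives
$$|P|\le2(1+4AT)^m\le2(5AT)^m.\tag{C.1}$$

*Step 2: one scale.* Put $D=m\ln(5A)+w$, fix $\beta>0$, and let $\rho^2=D/\beta$. Choose a maximal subset $P$ of $\mathcal X$ with pairwise distances greater than $\rho$. Partition $\mathcal X$ into cells $\mathcal X_z$, $z\in P$, each within distance $\rho$ of its center $z$.

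For $x\in\mathcal X_z$ and $y\in E$, we have $\|x-y\|^2\ge\frac12\|z-y\|^2-\rho^2$. Consequently,
$$Z_x(\beta)\ge\mathrm e^{-4D}\pi(\mathcal X_z),\qquad Z_x(\beta/2)\le\mathrm e^{D/2}\sum_y\pi(y)\mathrm e^{-\beta\|z-y\|^2/4}.$$
By (C.1), at most $\mathrm e^{D(j+1)}$ centers satisfy $j\rho\le\|z-y\|<(j+1)\rho$. Since $D\ge\ln20$,
$$\sum_{x\in\mathcal X}\pi(x)\frac{Z_x(\beta/2)}{Z_x(\beta)}\le\mathrm e^{9D/2}\sum_{j\ge0}\mathrm e^{D(1+j-j^2/4)}\le\mathrm e^{7D}.$$
Write $r_x(\beta)=\ln(Z_x(\beta/2)/Z_x(\beta))$. Markov's inequality gives
$$\pi\{x\in\mathcal X:\ r_x(\beta)>10D\}\le\mathrm e^{-3w}.\tag{C.2}$$

*Step 3: all scales.* If $\beta\le1/(KL^2)$, then $r_x(\beta)\le1$. The same bound holds if $\beta\ge4w$, because a change at one site changes $\Psi$ by at most $w$, so that
$$Z_x(\beta/2)/\pi(x)\le(1+L\mathrm e^{w-\beta/2})^K\le\mathrm e.$$
If $2^{i-1}\le\beta\le2^i$, monotonicity of $Z_x$ gives $r_x(\beta)\le r_x(2^{i-1})+r_x(2^i)$. The interval $[1/(2KL^2),8w]$ contains at most $\mathrm e^{2w}$ powers of two. A union bound in (C.2) completes the proof. ∎

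## Appendix D. Proof of Proposition 3.3.

Under $\pi$, the first label is uniform, jumps occur independently with probability $1/(\ell+1)$, and each new label is uniform among the other $L-1$ labels. Fix $\beta>0$ and put $\tau=\max\{1,1/\beta\}$.

Let $t_j$ be the minimum of $g_j/2$ and the distance from $k_j$ to the nearest jump of $x$. These variables depend on disjoint sets of jump indicators, so they are independent under $\pi$.

The signal $x$ is constant on $[\![k_j-\lceil t_j\rceil+1,\,k_j+\lceil t_j\rceil]\!]$. It therefore differs from $x^\star$ at no fewer than $t_j$ sites of this interval. A site lies in at most two such intervals, so $\|x-x^\star\|^2\ge\frac12\sum_jt_j$. Moreover,
$$\mathrm E\,\mathrm e^{-\beta t_j/4}\le\frac2\ell\sum_{t\ge0}\mathrm e^{-\beta t/4}+\mathrm e^{-\beta g_j/8}\le10\tau\Big(\frac1\ell+\frac1{g_j}\Big).$$
Hence
$$Z_{x^\star}(\beta/2)\le\prod_{j=1}^s\min\big\{1,\ 10\tau(1/\ell+1/g_j)\big\}.$$

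For a lower bound, keep the successive values of $x^\star$ and move its $j$th jump by less than $\frac12\min\{\tau/L^2,g_j\}$. This leaves at least $\min\{\tau,g_j\}/(2L^2)$ positions for that jump. Each resulting signal satisfies $\beta\|x-x^\star\|^2\le s/2$; note that no jump moves if $\tau=1$. Each also has probability at least $(\mathrm eL)^{-s-1}(2\ell)^{-s}$. Thus
$$Z_{x^\star}(\beta)\ge\mathrm e^{-s/2}(\mathrm eL)^{-s-1}\prod_{j=1}^s\frac{\min\{\tau,g_j\}}{4L^2\ell}.$$
Considering the cases $\tau\le g_j$ and $\tau>g_j$ separately, we find that
$$\frac{Z_{x^\star}(\beta/2)}{Z_{x^\star}(\beta)}\le\mathrm e^{s/2}(\mathrm eL)^{s+1}\prod_{j=1}^s40L^2(1+\ell/g_j).$$
Taking logarithms gives the result. ∎

## Appendix E. Proof of Theorem 4.1.

*The operator.* Choose $\kappa\ge8$ so that $(\kappa/4-1)\alpha\ge1$ whenever $\alpha^{0.06}\ge0.05$. Put $\rho=\varepsilon/(2(\kappa+2)^2)$. Mark each site independently with probability $\rho$. Let $a_k=1+\kappa\rho$ at marked sites and $a_k=\kappa\rho$ elsewhere, and define
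$$v_k=(1-2x^\star_k)a_k,\qquad W=\|v\|^2,\qquad\mathcal H=\mathrm{Id}-vv^{\mathsf T}/W.$$
Except with exponentially small probability, the number $M$ of marked sites lies in $[0.9\rho K,1.1\rho K]$. In that case $M\le W\le1.01M$.

For a fixed unit vector $h$, we have $|\mathrm E\langle v,h\rangle|\le(\kappa+1)\rho\sqrt K$. By Hoeffding's inequality, $|\langle v,h\rangle|\le(\kappa+2)\rho\sqrt K$ except with probability $2\mathrm e^{-2\rho^2K}$. On both events, $\langle v,h\rangle^2/W\le\varepsilon$. Thus $\mathcal H$ is $cK$-concentrated for a small absolute constant $c$ and large $K$. From now on, we fix a marking with $M$ in the above range.

*The drift.* Put $z_k=|x_k-x_k^\star|$ and $S=\sum_ka_kz_k$. The data term equals $\sum_kz_k-S^2/W$. Raising or lowering $z_k$ changes it by
$$\pm(1-2a_kS/W)-a_k^2/W,$$
respectively, and changes $\lambda\Phi$ by at most $1/2$.

Suppose that $0.8W\le S\le0.9W$, and put $\alpha=\mathrm e^{-3\beta/2}$. For large $K$, the following hold:

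- raising a marked site is always accepted;
- lowering a marked site costs at least $0.09$, so it is accepted with probability at most $\alpha^{0.06}$;
- raising an unmarked site costs at most $3/2$, so it is accepted with probability at least $\alpha$.

Each flip is proposed with probability $1/(2K)$. The total weight $\sum a_k$ of marked sites with $z_k=0$, minus that of unmarked sites with $z_k=1$, is at least $M-S$. The next value $S'$ therefore satisfies
$$\begin{aligned}2K\,\mathrm E(S'-S)&\ge(M-S)-\alpha^{0.06}S+\alpha\big(\kappa\rho(K-M)-S\big)\\&\ge W\big(0.09-\alpha^{0.06}+(\kappa/4-1)\alpha\big)\ \ge\ 0.04W.\end{aligned}$$
Hence $\mathrm E(S'-S)\ge\rho/100$ at every temperature.

*The escape time.* Put $\theta=\rho/400$. Since $|S'-S|\le2$, in the zone $0.8W\le S\le0.9W$ we have
$$\mathrm E\,\mathrm e^{-\theta(S'-S)}\le1-\theta\rho/100+4\theta^2=1.$$
By optional stopping, an excursion that enters the zone from above leaves it from below with probability at most $\mathrm e^{-\theta(0.1W-2)}$. There are at most $N$ such excursions in $N$ steps.

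Under the uniform law on $E$, the mean of $S$ is at least $\kappa\rho K/2\ge4\rho K$. By Hoeffding's inequality, all but an exponentially small fraction of the initial states have $S>0.9W$. Finally, as long as $S\ge0.8W$, the Cauchy–Schwarz inequality gives $\|x-x^\star\|^2\ge S^2/W\ge\rho K/2$. The theorem follows on taking $c$ small enough. ∎

## Appendix F. Proof of Theorem 4.2.

Let $a$ be the upward jump and $b$ the downward jump of $x^\star$, with $|a-b|=g$. At a critical point $x$ of $V_t$, put
$$r=\mathcal Hx-d,\qquad u_k=x_{k+1}-x_k,\qquad f_k=\phi_t'(u_k),\qquad f_0=f_K=0.$$
Summing the equations $\nabla V_t(x)=0$ over an interval gives
$$f_l-f_k=2\langle\mathcal H\mathbb 1_{[\![k+1,l]\!]},r\rangle\qquad(0\le k<l\le K).\tag{F.1}$$
With probability at least $1-\mathrm e^{-m/2}$, the image under $\mathcal H$ of the indicator of the $g$ sites between the two jumps has norm at most $2\sqrt g$. Then
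$$|f_a-f_b|\le4\sqrt g\,\|r\|.\tag{F.2}$$

Take $18m$ consecutive blocks of length $\ell=\lfloor K/(18m)\rfloor>64mg$. Since $s\le m$, we can choose $16m$ of them that are not bounded by a jump of $x^\star$. The images of their indicators form an $m\times16m$ matrix with independent $\mathcal N(0,\ell/m)$ entries.

For $m'\ge m$, the least singular value of an $m'\times m$ standard Gaussian matrix is at least $\sqrt{m'}-\sqrt m-\eta$ with probability at least $1-\mathrm e^{-\eta^2/2}$ [6]. Take $\eta=\sqrt m$. With probability at least $1-\mathrm e^{-m/2}$, for every $r$ one of the chosen blocks $B$ satisfies $|\langle\mathcal H\mathbb 1_B,r\rangle|\ge\frac12\sqrt{\ell/m}\,\|r\|$. By (F.1),
$$f^*:=\max\{|f_k|:\ k\text{ is not a jump of }x^\star\}\ge\tfrac12\sqrt{\ell/m}\,\|r\|.\tag{F.3}$$

Put $\omega=\min\{u_a,-u_b\}$. If $\omega>0$, then $f_a>0>f_b$, so $r\ne0$. Since $\ell>64mg$, (F.2) and (F.3) give
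$$\phi_t'(\omega)\le f_a-f_b<f^*.\tag{F.4}$$
It follows that no critical point has $\omega=\tau_t$, because $\phi_t'(\tau_t)$ is the maximum of $|\phi_t'|$. A continuation path starts with $\omega\le\tau_0$. By continuity, it ends with $\omega<\tau_1$.

Suppose that $\|x(1)-x^\star\|_\infty<1/4$. Then $\omega>1/2$, while $|u_k|<1/2$ whenever $k$ is not a jump of $x^\star$. Since $\phi_1'$ is nondecreasing on $[0,\tau_1]$, we get $f^*\le\phi_1'(\omega)$. This contradicts (F.4). ∎
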